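\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{On Recursive Least Squares Residuals in Reverse Order:\\
A Short Proof of the Limit Theorem and the $e^{-1}$ Design Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partial sums of recursive residuals allow one to check, while the data arrive, whether a mean stays constant. Bischoff (2016) gave their limit process under a local jump alternative and derived an ordering of designs in which the constant $e^{-1}$ appears. His argument rests on a limit theorem for triangular arrays that is quoted from a thesis. We give a short proof of the whole chain, including that limit theorem. Read from the last to the first, the residuals of the errors are martingale differences, and their squares are close to the squared errors. The martingale central limit theorem therefore yields Brownian motion directly. The trend follows by dominated convergence, and the ordering of designs from the sign of one derivative.
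\end{abstract}

\section{Introduction}\label{sec:intro}

A manufacturer who inspects items during a production run wants to notice a loss of quality, and is free to choose the times of inspection. With the run scaled to $[0,1]$, the measurements are
\begin{equation}\label{model}
Y_{ni}=g(t_{ni})+\eps_{ni},\qquad 0\le t_{n1}\le\dots\le t_{nn}\le1 .
\end{equation}
Here $g$ is the unknown mean quality, and for each $n$ the errors $\eps_{n1},\dots,\eps_{nn}$ are iid with mean $0$ and variance $1$. The hypothesis to be tested is
\[
H_0:\ g\mbox{ is constant}.
\]
Bischoff \cite{B16} studied a test based on recursive residuals when $g$ has one small downward jump and a fraction $q$ of the observations precedes the jump. His main result, Theorems 4 and 5 of \cite{B16}, gives the limit of the residual partial sum process and shows that on $[e^{-1},1)$ a smaller $q$ is uniformly better. He deduces it from a limit theorem, Theorem 2 of \cite{B16}, which is attributed to Rabovski \cite{R03} and stated without proof. We prove all three theorems.

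Tests of this kind go back to Brown, Durbin and Evans \cite{BDE75}. For the Brownian limit under the null hypothesis see Sen \cite{S82} and Kr\"amer, Ploberger and Alt \cite{KPA88}. The trend under local alternatives was found by Ploberger and Kr\"amer \cite{PK90}. Otto and Breitung \cite{OB23} give a multivariate version and also record the logarithmic trend caused by a jump.

The usual route to the limit starts from the partial sum process $W_n$ of the errors and Donsker's theorem. One approximates the residual process uniformly by
\[
W_n(z)-\int_0^z s^{-1}W_n(s)\,ds .
\]
This functional is not continuous in the supremum norm, so the integral near $0$ needs its own estimate. Finally, one has to show that the transformed Brownian motion is again a Brownian motion.

Our proof needs none of these three steps. In place of Donsker's theorem it uses the textbook martingale version, applied to the residuals themselves in reverse order. All we have to know about the residuals is one symmetry and one correlation coefficient. The argument is specific to the constant model, which is the setting of Bischoff's results; the other papers just cited also allow further regressors.

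The symmetry is classical: it is the one that makes sample means a reversed martingale, see Doob \cite{D53}. Loynes \cite{L70} proved an invariance principle for reversed martingales, and Sen \cite{S83} based related change-point tests on recursive $U$-statistics. We have not had access to \cite{R03} or \cite{S83}. What we offer is a short derivation, and we claim neither the limit formulas nor the reversed martingale property as new.

Section~\ref{sec:res} states the limit theorem and Section~\ref{sec:des} the results on designs. The proofs are collected in Section~\ref{sec:proofs}.

\section{Recursive Residuals}\label{sec:res}

Throughout, $m=n-1$, $B$ is standard Brownian motion, and $\Rightarrow$ denotes weak convergence in $C[0,1]$. For $a\in\R^n$ put $\bar a_i=(a_1+\dots+a_i)/i$. In the constant model the recursive least squares residuals of $a$ are
\[
R_i(a)=\sqrt{1-1/i}\;(a_i-\bar a_{i-1}),\qquad i=2,\dots,n .
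\]
The map $R=(R_2,\dots,R_n):\R^n\to\R^m$ is linear and vanishes on constant vectors. For $b\in\R^m$ let
\[
T_m(b)(z)=m\int_0^z b_{\lceil ms\rceil}\,ds,\qquad z\in[0,1],
\]
be the polygon through the points $(j/m,\,b_1+\dots+b_j)$, $0\le j\le m$. The residual partial sum process is
\[
Z_n=m^{-1/2}\,T_m\bigl(R(Y_{n1},\dots,Y_{nn})\bigr).
\]
The \emph{local alternative} $g/\sqrt m$ is model (\ref{model}) with $g/\sqrt m$ in place of $g$.

If the error distribution does not depend on $n$, then by dominated convergence
\begin{equation}\label{L}
L_n(\delta):=\E\bigl(\eps_{n1}^2\ind\{\eps_{n1}^2>\delta m\}\bigr)\to0
\qquad\mbox{for every }\delta>0 .
\end{equation}
We allow the distribution to vary with $n$, and then assume this Lindeberg condition. It is not written out in \cite{B16}, but it costs no generality: the limit statements below are false whenever it fails, see Remark~\ref{rem:L}.

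The design enters only through the means $g(t_{ni})$. We call a bounded measurable function $G$ the \emph{profile} of $g$ along the design if, for almost every $s\in(0,1)$,
\begin{equation}\label{profile}
g(t_{n,i_n})\to G(s)\qquad\mbox{whenever } i_n/n\to s .
\end{equation}

\begin{theorem}\label{thm:limit}
\begin{itemize}
\item[a)] Under $H_0$ we have $Z_n\Rightarrow B$ for every design.
\item[b)] Let $g$ be bounded, with profile $G$. Under the local alternative $g/\sqrt m$ we have $Z_n\Rightarrow h+B$, where
\begin{equation}\label{h}
h(z)=\int_0^z\Bigl(G(s)-\frac1s\int_0^sG(t)\,dt\Bigr)ds .
\end{equation}
\end{itemize}
\end{theorem}

A function $g$ of bounded variation is bounded and has at most countably many discontinuities. Along the uniform design $t_{ni}=(i-1)/m$ it is therefore its own profile. Thus Theorem~\ref{thm:limit} contains Theorem 2 of \cite{B16}.

Let $\Phi$ be the standard normal distribution function. By part a) and the reflection principle, the test that rejects $H_0$ when $\min_zZ_n(z)<\Phi^{-1}(\alpha/2)$ has asymptotic size $\alpha$.

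\section{Designs for Detecting a Jump}\label{sec:des}

Fix $t_0\in(0,1)$ and $c_0>c_1$, and consider the alternative
\begin{equation}\label{jump}
g=c_0\ind_{[0,t_0]}+c_1\ind_{(t_0,1]} .
\end{equation}
An \emph{asymptotic $q$-design}, $0<q<1$, is a design with $\#\{i:t_{ni}\le t_0\}/n\to q$. Put
\[
\varphi_q(z)=\max\{0,\;q\ln(z/q)\}\quad(0<z\le1),\qquad \varphi_q(0)=0 .
\]

\begin{theorem}[{Bischoff \cite[Theorem 4]{B16}}]\label{thm:jump}
Let $g$ be given by (\ref{jump}). For every asymptotic $q$-design, under the local alternative $g/\sqrt m$,
\[
Z_n\Rightarrow B-(c_0-c_1)\varphi_q .
\]
\end{theorem}

A larger $\varphi_q$ moves every limit path towards rejection. Following \cite{B16}, an asymptotic $q_1$-design is called \emph{uniformly better} than an asymptotic $q_2$-design if $\varphi_{q_1}\ge\varphi_{q_2}$ on $[0,1]$, with strict inequality somewhere.

\begin{theorem}[{Bischoff \cite[Theorem 5]{B16}}]\label{thm:e}
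If $e^{-1}\le q_1<q_2<1$, then every asymptotic $q_1$-design is uniformly better than every asymptotic $q_2$-design.
\end{theorem}

The constant $e^{-1}$ cannot be lowered. For $q_1<q_2\le e^{-1}$ we have $\varphi_{q_1}(1)<\varphi_{q_2}(1)$ and $\varphi_{q_1}(q_2)>0=\varphi_{q_2}(q_2)$, so neither design is uniformly better than the other.

\section{Proofs}\label{sec:proofs}

We use the functional central limit theorem for martingales in its standard form; see also Whitt \cite[Theorem 2.1(i)]{W07}.

\begin{theorem}[{McLeish \cite[Theorem 3.2]{M74}}]\label{thm:mclt}
For each $m$ let $\xi_{m1},\dots,\xi_{mm}$ be square integrable, with $\E(\xi_{mj}\mid\xi_{m1},\dots,\xi_{m,j-1})=0$ for all $j$. Suppose that
\begin{equation}\label{cond}
\frac1m\,\E\max_j\xi_{mj}^2\to0,\qquad
\frac1m\sum_{j\le mz}\xi_{mj}^2\to z\ \mbox{ in probability for each }z\in[0,1].
\end{equation}
Then $m^{-1/2}T_m(\xi_{m1},\dots,\xi_{mm})\Rightarrow B$.
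\end{theorem}

The references use step functions rather than polygons. The two differ by at most $m^{-1/2}\max_j|\xi_{mj}|$, which is negligible by (\ref{cond}).

\begin{proof}[Proof of Theorem \ref{thm:limit}]
Write $\eps_i=\eps_{ni}$, $r_i=R_i(\eps_1,\dots,\eps_n)$ and $B_n=m^{-1/2}T_m(r_2,\dots,r_n)$.

a) Under $H_0$ we have $Z_n=B_n$. We apply Theorem~\ref{thm:mclt} to the reversed row $(r_n,\dots,r_2)$.

The residuals $r_{i+1},\dots,r_n$ involve $\eps_1,\dots,\eps_i$ only through their sum. By symmetry, $\E(\eps_k\mid r_{i+1},\dots,r_n)$ is therefore the same for all $k\le i$. Since $r_i$ is a multiple of $\eps_i-\bar\eps_{i-1}$,
\begin{equation}\label{md}
\E(r_i\mid r_{i+1},\dots,r_n)=0 .
\end{equation}

The iid row $(\eps_n,\dots,\eps_2)$ satisfies (\ref{cond}), by the usual truncation. Indeed, $\eps_i^2\ind\{\eps_i^2\le\delta m\}$ has variance at most $\delta m$, and the rest of $\eps_i^2$ has mean $L_n(\delta)$. So for every $I\subset\{2,\dots,n\}$,
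\[
\frac1m\,\E\max_{2\le i\le n}\eps_i^2\le\delta+L_n(\delta),\qquad
\E\Bigl|\frac1m\sum_{i\in I}(\eps_i^2-1)\Bigr|\le\sqrt\delta+2L_n(\delta),
\]
and we let $n\to\infty$ and then $\delta\to0$.

Now $r_i$ and $\eps_i$ have mean $0$, variance $1$ and correlation $\rho_i=\sqrt{1-1/i}$. The Cauchy--Schwarz inequality, applied to $(r_i-\eps_i)(r_i+\eps_i)$, gives
\[
\frac1m\sum_{i=2}^n\E|r_i^2-\eps_i^2|
\le\frac1m\sum_{i=2}^n\sqrt{(2-2\rho_i)(2+2\rho_i)}
=\frac1m\sum_{i=2}^n\frac2{\sqrt i}\to0 .
\]
Replacing the $\eps_i^2$ by the $r_i^2$ changes their maximum and each of their partial sums by at most $\sum_i|r_i^2-\eps_i^2|$. Hence $(r_n,\dots,r_2)$ satisfies (\ref{cond}) too, and $\widetilde B_n:=m^{-1/2}T_m(r_n,\dots,r_2)\Rightarrow B$. Consequently
\[
B_n=\widetilde B_n(1)-\widetilde B_n(1-\cdot\,)\ \Rightarrow\ B(1)-B(1-\cdot\,),
\]
which is a standard Brownian motion.

b) Let $\mu_i=g(t_{ni})$ and $i(s)=\lceil ms\rceil+1$. By linearity $Z_n=h_n+B_n$, where
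\[
h_n(z)=\int_0^zR_{i(s)}(\mu)\,ds .
\]
By (\ref{profile}) and dominated convergence, for almost every $s$,
\[
\mu_{i(s)}\to G(s),\qquad
\bar\mu_{i(s)-1}=\int_0^1\mu_{\lceil(i(s)-1)u\rceil}\,du\to\int_0^1G(su)\,du=\frac1s\int_0^sG(t)\,dt .
\]
So $R_{i(s)}(\mu)$ converges almost everywhere to the integrand in (\ref{h}). Being bounded by $2\sup|g|$, it converges in $L^1[0,1]$. Thus $h_n\to h$ uniformly, and $B_n\Rightarrow B$ by a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:jump}]
Let $i_n/n\to s$. The design points are ordered, so eventually $t_{n,i_n}\le t_0$ if $s<q$, and $t_{n,i_n}>t_0$ if $s>q$. Hence the profile is $G=c_0\ind_{[0,q]}+c_1\ind_{(q,1]}$. The integrand in (\ref{h}) is $0$ for $s\le q$ and $-(c_0-c_1)q/s$ for $s>q$, which gives $h=-(c_0-c_1)\varphi_q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:e}]
For $0<z\le1$ and $q>e^{-1}$,
\[
\frac{\partial}{\partial q}\,\bigl(q\ln(z/q)\bigr)=\ln\frac{z}{eq}<0 .
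\]
Thus $q_1\ln(z/q_1)>q_2\ln(z/q_2)$. Taking positive parts gives $\varphi_{q_1}\ge\varphi_{q_2}$, with strict inequality at $z=1$.
\end{proof}

This completes the proofs. The two remarks below concern the scope of the results and are not used above.

\begin{remark}\label{rem:L}
Condition (\ref{L}) is necessary in Theorems \ref{thm:limit} and \ref{thm:jump}. The proof of $h_n\to h$ did not use it, so each of their conclusions forces $B_n(1)$ to be asymptotically standard normal. We have
\[
B_n(1)=\frac1{\sqrt m}\sum_{k=1}^nw_k\eps_k,\qquad
w_k=\sqrt{1-1/k}-\sum_{i=k+1}^n\frac1{\sqrt{i(i-1)}} .
\]
This sum of independent centred terms has variance $1$ by (\ref{md}), and the largest variance of a term is $O((\ln n)^2/n)$. For such sums asymptotic standard normality implies Lindeberg's condition (Feller \cite[Sect.~XV.6]{F71}). Hence
\[
\frac1m\sum_{k=1}^n\E\bigl(w_k^2\eps_k^2\,\ind\{w_k^2\eps_k^2>\delta m/4\}\bigr)\to0 .
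\]
For large $n$ and $k\ge3n/4$ we have $w_k\ge\sqrt{1-1/k}-(n-k)/k\ge1/2$. The left side is then at least $L_n(\delta)/16$, and (\ref{L}) follows.
\end{remark}

\begin{remark}
Theorem 6 of \cite{B16}, given there without a written proof, is a separate statement about the alternative $g(t)=c_0-c_1\max\{0,t-t_0\}$, $c_1>0$. It compares designs with a fraction $q$ of the points in $[0,t_0]$ and the rest uniform on $[t_0,1]$, and asserts that $q=0$ is uniformly best. In the sense of a pointwise comparison of trends this fails for small $q$, so we do not include it. With $c=c_1(1-t_0)$ the profile is $c_0-c\max\{0,s-q\}/(1-q)$, and (\ref{h}) gives
\[
h(1)=-\frac c4\cdot\frac{1-q^2+2q^2\ln q}{1-q}.
\]
This equals $-c/4$ at $q=0$, but is less than $-1.04\,c/4$ at $q=0.1$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{B16} Bischoff, W.: On designs for recursive least squares residuals to detect alternatives. arXiv:1606.08596 (2016)

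\bibitem{BDE75} Brown, R.L., Durbin, J., Evans, J.M.: Techniques for testing the constancy of regression relationships over time. J. Roy. Statist. Soc. Ser. B \textbf{37}, 149--192 (1975)

\bibitem{D53} Doob, J.L.: Stochastic Processes. Wiley, New York (1953)

\bibitem{F71} Feller, W.: An Introduction to Probability Theory and Its Applications, Vol.~II, 2nd edn. Wiley, New York (1971)

\bibitem{KPA88} Kr\"amer, W., Ploberger, W., Alt, R.: Testing for structural change in dynamic models. Econometrica \textbf{56}, 1355--1369 (1988)

\bibitem{L70} Loynes, R.M.: An invariance principle for reversed martingales. Proc. Amer. Math. Soc. \textbf{25}, 56--64 (1970)

\bibitem{M74} McLeish, D.L.: Dependent central limit theorems and invariance principles. Ann. Probab. \textbf{2}, 620--628 (1974)

\bibitem{OB23} Otto, S., Breitung, J.: Backward CUSUM for testing and monitoring structural change with an application to COVID-19 pandemic data. Econometric Theory \textbf{39} (2023); arXiv:2003.02682

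\bibitem{PK90} Ploberger, W., Kr\"amer, W.: The local power of the CUSUM and CUSUM of squares tests. Econometric Theory \textbf{6}, 335--347 (1990)

\bibitem{R03} Rabovski: Master's thesis, supervised by W.~Bischoff and F.~Miller; cited after \cite{B16}

\bibitem{S82} Sen, P.K.: Invariance principles for recursive residuals. Ann. Statist. \textbf{10}, 307--312 (1982)

\bibitem{S83} Sen, P.K.: Tests for changepoints based on recursive $U$-statistics. Sequential Anal. \textbf{1} (1982/83)

\bibitem{W07} Whitt, W.: Proofs of the martingale FCLT. Probab. Surv. \textbf{4}, 268--302 (2007)

\end{thebibliography}

\end{document}
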